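# Congestion and Starvation in Long Push-Pull Rings under Pull-Priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a push-pull ring, each of $M$ servers either starts jobs of its own stream or finishes those of its neighbour. Nazarathy, Rojas-Nandayapa and Salisbury proved that the critical ring cannot be stabilized when $M$ is even, and expected pull-priority to stabilize it when $M$ is odd. We quantify both statements for pull-priority with exponential processing times of unit rate. The critical odd ring is stable, with mean queue length $O(\log^{3/2}M)$ per server. If one push rate is lowered to $\rho$, the bound becomes $O(\rho^{-1}\log^{3/2}(M/\rho))$, and we prove a matching lower bound for every sufficiently small fixed $\rho$. For the critical even ring started empty, we prove matching upper and lower bounds on each stream's throughput over time intervals of order $M\log^3M$. This is the scale on which starvation sets in. The exponents come from the up-right matching problem.

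## 1. Introduction

Queueing networks that generate their own input can sometimes keep every server busy without letting queues grow. The basic example is the push-pull network of Kopzon and Weiss [1], studied further in [2, 3]. Here we ask how a large network of this kind performs at or near criticality.

A *push-pull ring* has $M\ge2$ servers and $M$ job streams, indexed modulo $M$. Server $i$ pushes jobs from an unlimited supply into queue $i$ at rate $\lambda_i$. Server $i+1$ pulls them out at rate $\mu_i$. Processing times are exponential and preemption is allowed. The ring is *critical* if $\lambda_i=\mu_i$ for all $i$. Under *pull-priority*, a server pulls whenever its queue is non-empty and pushes otherwise. We write $X_i(t)$ for the length of queue $i$.

**Definition 1.1.** For $0<\rho\le1$, let $\mathcal R(M,\rho)$ be the ring under pull-priority with $\lambda_1=\rho$ and all other rates equal to $1$. As in [5], it is *stable* if $X$ almost surely enters a positive recurrent class.

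Guo, Lefeber, Nazarathy, Weiss and Zhang [4] proved that pull-priority is stable when $\lambda_i<\mu_i$ for all $i$, and for certain odd rings with $\lambda_i>\mu_i$. Nazarathy, Rojas-Nandayapa and Salisbury [5] used a linear martingale to show that no non-idling policy stabilizes a critical even ring. They also stated the belief that pull-priority stabilizes critical odd rings. We know of no earlier bounds on how the performance of pull-priority in these critical rings depends on $M$.

Our first result confirms that belief for equal rates, with a bound that is polylogarithmic in $M$. For odd $M$, the stationary mean number of jobs per server in $\mathcal R(M,\rho)$ is at most $C\rho^{-1}\log^{3/2}(M/\rho)$. Neither the exponent $3/2$ nor the factor $\rho^{-1}$ can be improved over this family: for each small fixed $\rho$ we prove a lower bound of the same order. We do not prove a matching lower bound at $\rho=1$.

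Our second result determines when the obstruction found in [5] starts to affect output. In the critical even ring $\mathcal R(M,1)$, the martingale is the alternating sum of the queue lengths. We consider time intervals of order $M\log^3M$. While the martingale has size $zM\log^{3/2}M$, with $z\ge1$ fixed, the streams on the losing side have throughput of order $1/z$.

Both results rest on a connection with *up-right matching*, which arose in the analysis of bin packing [6] and was solved in [7, 8, 9]. We follow busy periods backwards in time, as is standard for queues in series [10]. In a ring there are two competing backward paths, one for the odd queues and one for the even queues. Most of our work lies in controlling that competition.

Section 2 develops the connection. Section 3 treats odd rings, Section 4 treats even rings, and Section 5 has closing comments. Throughout, $L=\log M$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

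## 2. Queue Lengths are Governed by a Matching Problem

Give each server an independent rate-one Poisson clock on $\mathbb R$. At a tick, the server pulls a job if it can, and otherwise attempts a push. Ticks of server 1 are independently marked with probability $\rho$, and its attempts succeed only at marked ticks. All other attempts succeed.

We measure *lags* backwards from a reference time $t$. Let $N_j(\tau)$ count the ticks of server $j$ in $[t-\tau,t)$, and put $W_j=N_j-N_{j+1}$. A *staircase* on a list of indices is a sequence of lags that is non-increasing along the list.

### 2.1. Estimates for the Clocks

A *lower layer* of a rectangle is a subset that contains, with each of its points, everything below and to the left of that point.

**Theorem 2.1** (Shor [7], Leighton and Shor [8], Rhee and Talagrand [9]). *Place $n\ge2$ plus points and $n$ minus points independently and uniformly in a rectangle. Let $U_n$ be the largest excess of plus points over minus points in a lower layer. Then*
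$$c\sqrt n\log^{3/4}n\le \mathbb E\,U_n\le C\sqrt n\log^{3/4}n .$$

By Hall's theorem, $U_n$ is the number of minus points left over in a maximum matching of minus points to plus points above and to their right.

Consider a unit-intensity Poisson process in a rectangle of area $A\ge1$. Let $\Delta$ be the supremum of $|\text{number of points}-\text{area}|$ over lower layers. Then, for $z\ge0$,
$$\mathbb P\big(\Delta>C\sqrt A\log^{3/4}(2A)+z\big)\le3e^{-cz^2/(A+z)}.\tag{1}$$
To see this, condition on the number $m$ of points. The largest deviation of a count from its conditional mean has expectation at most $2\mathbb E U_m$, by Jensen's inequality. It changes by at most one when a point is moved. The bounded differences inequality and the Poisson tail bound for $|m-A|$ now give (1).

**Lemma 2.2.** *Let $0<\delta\le1$, let $H$ be a time interval of length at most $M^2$, and put $K_\delta=C_0\delta^{-1}\log^{3/2}(M/\delta)$ with $C_0$ large enough. There is a random variable $\Lambda=\Lambda_\delta\ge1$ with*
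$$\mathbb P(\Lambda>K_\delta)\le1/M,\qquad \mathbb E(\Lambda-K_\delta)^+\le1/M,$$
*and the following property. For every $t\in H$, every list $i,i+2,\dots$ of $k$ distinct servers, every $w\ge0$, and every staircase on that list with values in $[0,w]$,*
$$\Big|\sum_j\big(N_j(\tau_j)-\tau_j\big)\Big|\le\delta w+\Lambda k.\tag{2}$$

**Proof.** First let $t$ and $w\ge1$ be integers. Assign the servers consecutive vertical strips of width one. Place each tick in its server's strip, at height equal to its lag and at an independent uniform horizontal position. A staircase then describes a lower layer, so (1) applies with $A=kw$.

Put $n=M/\delta$ and $R=\delta w+vk$, where $v\ge K_\delta$. Then
$$A\le\min\{R^2/(\delta v),\,nR\}.$$
For large $C_0$, the term $C\sqrt A\log^{3/4}(2A)$ in (1) is at most $R/2$. This follows from the first bound on $A$ when $R\le n^3$, and from the second otherwise. Taking $z=R/2$, the probability that some staircase sum exceeds $R$ in absolute value is at most $3e^{-c\delta v-c\delta w/n}$. Summing over $w$, the lists and the integer reference times gives at most $Cn^6e^{-c\delta v}\le e^{-c\delta v/2}$.

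For real $t$, a staircase sum is the difference of two sums measured from $\lceil t\rceil$. It is therefore bounded by $2(\delta(w+2)+vk)$. Apply the argument with $\delta/2$, integrate the tail bound, and enlarge $C_0$. ∎

For a list $J=(i,i+2,\dots)$ of $\lfloor M/2\rfloor$ indices, let $D(T)$ be the maximum of $\sum_{j\in J}W_j(\gamma_j)$ over staircases $\gamma$ with values in $[0,T]$.

**Lemma 2.3.** *There is $c_1>0$ such that, for large $M$ and every integer $T\in[ML,ML^2]$,*
$$\mathbb P\big(D(T)\ge c_1\sqrt{MT}\,L^{3/4}\big)\ge1-M^{-2}.$$

**Proof.** Use one strip for each $j\in J$, with the ticks of server $j$ as plus points and those of server $j+1$ as minus points. All these clocks are distinct. Except with probability $o(M^{-2})$, both numbers of points are within $\sqrt{MT}L^{0.6}$ of $|J|T$. By Theorem 2.1 and bounded differences, some lower layer has excess at least $c\sqrt{MT}L^{3/4}$, again except with probability $o(M^{-2})$.

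It remains to make this layer flat in each strip. Round the range of its boundary in strip $j$ outwards to an integer interval $[\gamma_j,\gamma_j+A_j]$. Then $\gamma$ is a staircase and $\sum A_j\le2T$.

Apply (1), with $z=C(\sqrt{AL}+L)$, to every cell formed by one strip and an integer interval of length $A$. Except with probability $o(M^{-2})$, every lower layer of every such cell has excess at most
$$C\big(\sqrt{AL}+L+AL^{-2}\big).$$
Here we bounded $\sqrt A\log^{3/4}(2A)$ by $C\sqrt{AL}$ for $A\le L^6$, and by $CAL^{-2}$ otherwise. By Cauchy–Schwarz, replacing the layer with $\gamma$ loses at most $C\sqrt{MTL}$, which is of smaller order. ∎

### 2.2. Backward Paths

We take the network to be either started empty at time $0$, or stationary with empty times arbitrarily far in the past. Let $x_j(\tau)$ be the length of queue $j$ just before time $t-\tau$.

Cut the ring at server 1, and give stream $j\in\{1,\dots,M\}$ the sign $\sigma_j=(-1)^{j+1}$. For $2\le j\le M$, let $g_j^\sigma(\tau)$ count the ticks in $[t-\tau,t)$ that server $j$ spends on its stream of sign $\sigma$. Server 1 appears at both ends of the cut ring:

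- $g_1^+$ counts its successful pushes, and $g_1^-$ its other ticks.
- $g_{M+1}^{\sigma_M}$ counts its pulls, and $g_{M+1}^{-\sigma_M}$ its other ticks.

With these conventions, $g_j^++g_j^-=N_j$ and
$$x_j(0)-x_j(\tau)=g_j^{\sigma_j}(\tau)-g_{j+1}^{\sigma_j}(\tau).$$

For $[l,r]\subseteq[1,M]$, put $S[l,r]=\sum_{j=l}^r\sigma_jx_j(0)$. Fix a sign $\sigma$ and a staircase $\tau_l\ge\dots\ge\tau_r\ge\tau_{r+1}=0$. Multiplying the last display at $\tau_j$ by $\sigma\sigma_j$ and summing gives
$$\begin{aligned}\sigma S[l,r]={}&\sum_{j=l}^r\sigma\sigma_jx_j(\tau_j)+\sum_{j:\,\sigma_j=\sigma}W_j(\tau_j)-g_l^{-\sigma}(\tau_l)\\&+\sum_{j=l}^r\big[g_{j+1}^{-\sigma}(\tau_j)-g_{j+1}^{-\sigma}(\tau_{j+1})\big].\end{aligned}\tag{3}$$

Say that a staircase *waits* at queue $j$ if
$$\tau_j=\min\{\tau\ge\tau_{j+1}:x_j(\tau)=0\}.$$
Under pull-priority, every tick of server $j+1$ with lag in $(\tau_{j+1},\tau_j]$ is then a pull.

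The *$\sigma$-path* waits at the queues of sign $\sigma$ and has $\tau_j=\tau_{j+1}$ at the others. Let $T^\sigma[l,r]$ be its final lag $\tau_l$. This is non-decreasing as the interval grows at either end. Put $T[l,r]=\max_\sigma T^\sigma[l,r]$.

**Lemma 2.4.** *Assume (2), let $k=r-l+1$, and omit the argument $[l,r]$.*

*(i) For both signs,*
$$\sigma S+g_l^{-\sigma}(T^\sigma)\le2(\delta T^\sigma+\Lambda k).\tag{4}$$
*Hence $|S|\le2(\delta T+\Lambda k)$, and if $T=T^\sigma$ then $g_l^{-\sigma}(T)\le4(\delta T+\Lambda k)$.*

*(ii) If $l>1$, $T=T^\sigma$ and $T^{-\sigma}[l-1,r]>T^\sigma[l-1,r]$, then $T\le5(\delta T+\Lambda k)$.*

**Proof.** On the $\sigma$-path, the first sum in (3) is non-positive and the last vanishes. Two applications of (2) bound the middle sum. This proves (i).

In (ii), queue $l-1$ must have sign $-\sigma$ and be non-empty at all lags in $[T^{-\sigma},T]$. Hence $g_l^\sigma(T)=g_l^\sigma(T^{-\sigma})$. Adding (4) for the two signs gives $N_l(T)\le4(\delta T+\Lambda k)$. Now use (2). ∎

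Part (ii) says that a slow path cannot be outlasted by its competitor at the next queue. For lower bounds we use a different path, which follows an optimal staircase as closely as the opposing queues allow.

**Lemma 2.5.** *Let $J$ list the queues of sign $\sigma$, and suppose $|J|=\lfloor M/2\rfloor$. Let $T>0$, with $T\le t$ if the network started at time $0$. There is a lag $\tau^*$, at most $t$ in that case, such that*
$$\sigma S[1,M]\ge D(T)-g_1^{-\sigma}(\tau^*)+(1-6\delta)(\tau^*-T)^+-6\Lambda M\tag{5}$$
*for every $\delta\le1/6$ and $\Lambda$ satisfying (2) on $[t-T,t]$.*

**Proof.** Let $\gamma$ attain $D(T)$. Define a staircase by setting $\tau_j=\max(\tau_{j+1},\gamma_j)$ for $j\in J$, and waiting at the other queues. Put $\tau^*=\tau_1$. Dropping non-negative terms from (3),
$$\sigma S[1,M]\ge\sum_{j\in J}W_j(\tau_j)-g_1^{-\sigma}(\tau^*)+\sum_{j\notin J}\big[N_{j+1}(\tau_j)-N_{j+1}(\tau_{j+1})\big].$$

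Read the queues from right to left. Begin a new group at each $j\in J$ with $\tau_j=\gamma_j$, and give it the base lag $u=\gamma_j$. Any queues before the first such $j$ form a group with $u=0$.

Consider a group of $k$ queues with total waiting time $w$. After the base lag, $\tau$ increases only by waiting, so all the relevant $\tau_j$ and $\gamma_j$ lie in $[u,u+w]$. Apply (2) at time $t-u$. Replacing $\tau$ with $\gamma$ in the first sum costs at most $4(\delta w+\Lambda k)$ for this group. The group contributes at least $w-2(\delta w+\Lambda k)$ to the last sum. Finally, the waiting times add up to at least $(\tau^*-T)^+$. ∎

We shall use the lemma as follows. Fix $\varepsilon\le1/2$, and take $\delta=1/12$ and
$$T=T_\varepsilon=\big\lceil(c_1/2\varepsilon)^2ML^{3/2}\big\rceil .$$
Suppose that the event of Lemma 2.3 holds and that $\Lambda\le K_{1/12}$. If $g_1^{-\sigma}(\tau^*)\le\varepsilon\max(\tau^*,T)$, the right side of (5) is at least
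$$D(T)-\varepsilon T-CML^{3/2}\ge\big(c_1^2/(4\varepsilon)-C\big)ML^{3/2}.$$
So there are absolute constants $\varepsilon_0\in(0,1/2]$ and $c_2>0$ such that, on these events, for fixed $\varepsilon\le\varepsilon_0$ and large $M$,
$$g_1^{-\sigma}(\tau^*)\le\varepsilon\max(\tau^*,T_\varepsilon)\quad\Longrightarrow\quad\sigma S[1,M]\ge c_2\varepsilon^{-1}ML^{3/2}.\tag{6}$$

## 3. The Odd Ring has Polylogarithmic Congestion

### 3.1. Stability and the Upper Bound

**Theorem 3.1.** *For odd $M\ge3$ and $0<\rho\le1$, the ring $\mathcal R(M,\rho)$ is stable, and in steady state*
$$\frac1M\sum_{i=1}^M\mathbb E X_i\le\frac C\rho\log^{3/2}\frac M\rho .$$

The proof uses two lemmas. The first bounds the time a path takes to cross the ring. The second passes from alternating sums of queue lengths to their total. In both, $H=\{t\}$ and $\delta=c_0\rho$, where $c_0\le1/100$ is a small absolute constant.

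**Lemma 3.2.** *For odd $M$, we have $\delta\,\mathbb E\,T[1,M]\le CK_\delta M$.*

**Proof.** Let $a(\tau)$ and $b(\tau)$ count the successful and attempted pushes of server 1 in $[t-\tau,t)$. In forward time, successes minus $\rho$ times attempts form a martingale. Its jumps lie in $[-1,1]$ and occur at rate at most one. For integer lags $m$, this gives
$$\mathbb E\,e^{\pm\delta(a(m)-\rho b(m))}\le e^{3m\delta^2/4}.$$
Thus $\Xi=\sup_m(|a(m)-\rho b(m)|-\delta m)$ satisfies $\mathbb P(\Xi>z)\le8\delta^{-2}e^{-\delta z}$. Put $\Lambda'=\Lambda+\Xi$. Then $\mathbb E\Lambda'\le CK_\delta$, and (2) gives $|a(\tau)-\rho b(\tau)|\le3(\delta\tau+\Lambda')$ at all real lags.

Let $T(u)$ and $y(u)$ be the values of $T[1,M]$ and $S[1,M]$ at reference time $t-u$. A staircase sum measured from $t-u$ is a difference of two measured from $t$. So Lemma 2.4(i) applies there, with error at most $C(\delta(u+T(u))+\Lambda M)$.

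Put $T_0=\Lambda'M/\delta$, and call $u$ *bad* if $T(u)\ge\max(u,T_0)$. We claim that if $u$ is bad, then so is $u'=u+T(u)$.

Write $T=T(u)$, and now let $a,b$ denote the counts over lags in $(u,u']$. All the errors above are $O(\delta T)$. In particular, $y(u)=O(\delta T)$ and $a=\rho b+O(\delta T)$. Since $M$ is odd, (3) with a constant staircase gives
$$y(u)-y(u')=a+b-T+O(\delta T).$$
By Lemma 2.4(i), one of the two counts $g_1^\pm$ over these lags is $O(\delta T)$.

- If it is $g_1^-$, then $a$ and $b$ both equal $T+O(\delta T)$.
- If it is $g_1^+$, then $a=O(\delta T)$ and $b=O(\delta T/\rho)=O(c_0T)$.

For small $c_0$, either case gives $|y(u')|\ge T/2$. Lemma 2.4(i) at $u'$ then yields $T/2\le C\delta(T+T(u'))$. Hence $T(u')\ge2T\ge\max(u',T_0)$, proving the claim.

No path passes a time at which the whole network is empty. The iterates of $u\mapsto u+T(u)$ are therefore bounded, while each bad step has length at least $T_0$. So $0$ is not bad, and $T[1,M]<T_0$. ∎

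**Lemma 3.3.** *In steady state, $\sum_i\mathbb EX_i\le CK_\delta M+8\delta\,\mathbb E\,T[1,M]$.*

**Proof.** Call $[l,r]$ a *$\sigma$-block* if $\sigma_r=\sigma$ and
$$T^\sigma[j,r]>100\Lambda(r-j+1)\qquad\text{for all }j\in[l,r].$$
We have $T^{-\sigma}[r,r]=0$. Induction from right to left, using Lemma 2.4(ii), shows that $T[j,r]=T^\sigma[j,r]$ throughout a block. Lemma 2.4(i) and (2) then give
$$g_j^{-\sigma}(T)\le0.08\,T,\qquad g_j^\sigma(T)\ge0.9\,T,\qquad\text{where }T=T[j,r].\tag{7}$$

*A nested family of blocks.* To decompose an interval with sign $\sigma$, scan it from right to left. If the current queue $r$ is the right end of a $\sigma$-block, take the longest such block within the interval and resume to its left. Otherwise skip $r$. By (4), a skipped queue of sign $\sigma$ holds at most $4\Lambda$ jobs.

Decompose $[1,M]$ with a given sign. Then decompose each resulting block with the opposite sign, and continue. Right ends strictly decrease from parent to child, so the process stops within $M$ generations. Let $\mathcal F$ be the family of all blocks obtained, and let $d_j\le M$ be the number containing $j$.

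In a $\sigma$-block $U$, the number of jobs of sign $\sigma$ equals the number of sign $-\sigma$ plus $\sigma S(U)$. Iterating this relation, the total number $Q$ of jobs with the initial sign satisfies
$$Q\le4\Lambda M+\sum_{U\in\mathcal F}\big(|S(U)|+4\Lambda|U|\big)\le4\Lambda M+\sum_{U\in\mathcal F}\big(2\delta T(U)+6\Lambda|U|\big).\tag{8}$$

*Crossing times.* Suppose $j$ lies in a $\sigma$-block with right end $r$, and in a child of that block with right end $r'$. Put $T=T[j,r]$ and $T'=T[j,r']\le T$. By (7),
$$0.9\,T'\le g_j^{-\sigma}(T')\le g_j^{-\sigma}(T)\le0.08\,T,\qquad\text{so}\quad T'\le T/10.\tag{9}$$

A block $U$ that stops short of the left end of the interval being scanned could not be extended. By monotonicity, $T(U)\le100\Lambda(|U|+1)\le200\Lambda|U|$. Each scan produces at most one other block. In the first scan its crossing time is at most $T[1,M]$. In later scans it is at most one tenth of its parent's, by (9). Summing geometric series,
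$$\sum_{U\in\mathcal F}T(U)\le2T[1,M]+400\Lambda\sum_{U\in\mathcal F}|U|.$$
Since $\sum_U|U|=\sum_jd_j$, inequality (8) becomes
$$Q\le4\Lambda M+4\delta T[1,M]+14\Lambda\sum_jd_j.\tag{10}$$

*Depths.* We use Bishop's upcrossing inequality [11]. For a non-negative stationary sequence with mean $m$ and $0\le\alpha<\beta$, the expected number of upcrossings of $[\alpha,\beta]$ by its successive averages is at most $m/(\beta-\alpha)$.

By (7) and (9), there are $d_j$ lags at which $g_j^+(\tau)/\tau$ is alternately at least $0.9$ and at most $0.08$. They exceed $100$, and consecutive ones differ by a factor of at least $10$. Round the first kind up to integers and the second kind down. The averages $g_j^+(n)/n$ then make at least $(d_j-2)/2$ upcrossings of $[0.1,0.8]$. The increments of $g_j^+$ are stationary with mean at most one, so $\mathbb Ed_j\le5$. Consequently,
$$\mathbb E[\Lambda d_j]\le5K_\delta+M\,\mathbb E(\Lambda-K_\delta)^+\le CK_\delta .$$
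Take expectations in (10), and add the results for the two initial signs. ∎

**Proof of Theorem 3.1.** The states with at least one empty queue form a closed set, since a push into queue $j$ requires queue $j-1$ to be empty. This set is a single class. Pulls lead from any state to zero. From zero, a state with $X_j=0$ is reached by filling queues $j-1,j-2,\dots$ in that order. Outside the class all servers pull, so the class is entered almost surely.

Start the network empty. Lemma 2.4(i) gives $x_j(0)\le2(\delta T[1,M]+\Lambda)$. By Lemma 3.2, the expected total queue length is bounded uniformly in $t$. The class is therefore positive recurrent. The stated bound follows by applying Lemmas 3.2 and 3.3 to the stationary network. ∎

### 3.2. The Lower Bound

**Theorem 3.4.** *There is an absolute constant $\rho_0>0$ with the following property. Fix $0<\rho\le\rho_0$. In the steady state of $\mathcal R(M,\rho)$,*
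$$\frac1M\sum_{i=1}^MX_i\ge\frac c\rho\log^{3/2}M$$
*with probability tending to one as $M\to\infty$ through odd values. In particular, for these $\rho$ and large $M$, Theorem 3.1 is sharp up to an absolute constant.*

**Proof.** Take $\rho_0=\varepsilon_0/2$, $\varepsilon=2\rho$ and $\sigma=-$. The count $g_1^+$ is bounded by the marked ticks of server 1, which form a Poisson process of rate $\rho$. By the strong law of large numbers, with probability tending to one,
$$g_1^+(\tau)\le\varepsilon\max(\tau,T_\varepsilon)\qquad\text{for all }\tau .$$
The other events needed in (6) also have probability tending to one, by Lemmas 2.2 and 2.3. The total number of jobs is at least $-S[1,M]$, so (6) gives the result. ∎

## 4. The Critical Even Ring Starves Streams at Time $M\log^3M$

Now let $M$ be even, let $\rho=1$, and start the network empty. The martingale of [5] is $Z(t)=\sum_i\sigma_iX_i(t)$. A tick of server $j$ changes it by $\sigma_j$, whether the server pushes or pulls. Thus $Z$ is a simple symmetric random walk of rate $M$. With $t_M=ML^3$, the process
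$$B_M(s)=\frac{Z(st_M)}{ML^{3/2}}$$
converges in distribution to standard Brownian motion.

**Theorem 4.1.** *Fix $0\le\alpha<\beta$ and $z\ge1$. Let $R_i$ be the number of jobs of stream $i$ completed per unit time during $I=[\alpha t_M,\beta t_M]$. With probability tending to one as $M\to\infty$ through even values, the following hold for every $i$:*

*(a) If $-\sigma_iB_M\le z$ throughout $[\alpha,\beta]$, then $R_i\ge c/z$.*

*(b) If $-\sigma_iB_M\ge z$ throughout $[\alpha,\beta]$, then $R_i\le C/z$.*

*The constants do not depend on $\alpha$, $\beta$ or $z$.*

**Proof.** We use Lemma 2.2 with $H=[0,\beta t_M]$ and three values of $\delta$, and assume $\Lambda_\delta\le K_\delta$ for each. One value is $\delta'=1/L$. For it,
$$\delta'\beta t_M+\Lambda_{\delta'}M=o(t_M).\tag{11}$$
The lemma covers all rotations of the ring at once. Given $i$, relabel so that stream $i$ becomes stream $M$. Then $S=S[1,M]$ equals the original $-\sigma_iZ$ just before the reference time, and $g_1^-$ counts the completions of this stream.

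*(a)* Put $\varepsilon=\min(\varepsilon_0,c_2/2)/z$ and $T=T_\varepsilon$. Consider the times in $I$ at which the event of Lemma 2.3 fails for some rotation. Their expected measure is at most $|I|/M$, so we may assume that their measure is below $|I|/8$.

Suppose $R_i<\varepsilon/4$. Consider the times $t\in I$ for which some interval $[t-\tau,t)\subseteq I$ contains more than $\varepsilon\tau$ completions. By the one-sided Hardy–Littlewood maximal inequality, they have measure at most $|I|/4$. Choose a reference time $t$ in the later half of $I$ and outside both exceptional sets. Put $\tau_0=t-\alpha t_M\ge|I|/2$, and apply Lemma 2.5 with $\sigma=+$.

If $\tau^*\le\tau_0$, then $g_1^-(\tau^*)\le\varepsilon\tau^*$, and (6) gives $S\ge2zML^{3/2}$.

If $\tau^*>\tau_0$, then (2) and (11) give
$$g_1^-(\tau^*)\le\varepsilon\tau_0+\tau^*-\tau_0+o(t_M).$$
Use (5) with $\delta'$, noting that $D(T)\ge0$ and $T=o(t_M)$. This gives $S\ge(1-\varepsilon)\tau_0-o(t_M)$, which also exceeds $zML^{3/2}$. Both cases contradict the hypothesis.

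*(b)* By (2) and (11), $R_i\le2$, so we may assume $z\ge8C_0$. Take $\delta=8C_0/z$. For large $M$ we have $2\Lambda_\delta M\le zML^{3/2}/2$. At every reference time in $(\alpha t_M,\beta t_M]$, inequality (4) therefore gives
$$g_1^-(T^+)+\tfrac12zML^{3/2}\le2\delta T^+,\qquad T^+=T^+[1,M].$$

Start at the right end of $I$ and repeatedly step back by the current $T^+$, until the left end is reached or passed. Every step has length at least one. The steps other than the last lie in $I$, and together contain at most $2\delta|I|$ completions. The last has length at most $\beta t_M$. By (4) with $\delta'$ and (11), it contains $o(t_M)$ completions. Hence $R_i\le2\delta+o(1)\le C/z$. ∎

For small $\beta$, Brownian motion is likely to stay in $[-1,1]$ up to time $\beta$. So with probability close to one, every stream has throughput at least $c$ over $[0,\beta M\log^3M]$. At large scaled times $s$, on intervals where $|B_M|$ stays of order $\sqrt s$, half of the streams have throughput of order $s^{-1/2}$.

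## 5. Closing Comments

Theorem 3.1 shows that the non-stabilizability result of [5] cannot be extended to all odd rings. With equal rates, even a rule that looks only at whether one queue is empty keeps their congestion polylogarithmic. Theorem 4.1 shows that the same rule protects the output of every stream in an even ring until the imbalance reaches order $\log^{3/2}M$ per server.

The main gap is the lower bound on stationary congestion for $\rho_0<\rho\le1$. We expect the order to remain $\log^{3/2}M$. Our argument does not show this, because the gain and the loss in (5) are of the same order, and small $\rho$ is what separates their constants.

All our bounds concern pull-priority, and the lower bounds make no claim about other policies. We also used equal rates to attach one policy-independent clock to each server. Critical rings with unequal rates or general processing times would need replacements for Lemmas 2.2 and 2.3.
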